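# Empirical Estimates in Portfolio Optimization: the Number of Extreme Efficient Points

Claude

*Autonomous unpublished manuscript*

## Abstract

If the distribution of returns in the mean–absolute deviation portfolio problem is replaced by the empirical distribution of $N$ independent observations, the efficient frontier becomes a random polygonal line. We ask how many vertices it has.

For a fixed number of assets, this number divided by $N$ converges in probability to an explicit integral along the true frontier. We assume distinct means, not all nonpositive, and strict complementarity at almost every weight. We also assume a density that is continuous and positive on an open convex set, vanishes elsewhere, and satisfies a Pareto type bound that allows infinite variance.

For elliptical returns the limit is a finite sum of angles between Markowitz corner portfolios, with universal coefficients, and it does not depend on the tails. Under a rank condition, the law of large numbers extends to $q+1$ criteria and bounded sets of weights, with normalization $N^q$. Without strict complementarity it can fail.

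**Key words.** Multiobjective stochastic programming, empirical estimates, mean–absolute deviation, efficient points, heavy tails, Pareto distribution, parametric linear programming.

## 1 Introduction

Let $\xi$ be an $n$–dimensional random vector of returns, $n\ge2$, with mean $\mu$. Let
$$w(x)=\mathsf E|\langle \xi-\mu,x\rangle|,\qquad \bar X=\Big\{x\ge0:\ \sum_k x_k\le1\Big\}.$$
The risk measure $w$ of Konno and Yamazaki [8] leads to the following two–objective problem.

Find
$$\max\ \langle\mu,x\rangle,\quad \min\ w(x)\quad\text{subject to } x\in\bar X. \tag{1}$$

Given an independent sample $\xi^1,\dots,\xi^N$ with mean $\bar\xi$, one solves instead the empirical problem.

Find
$$\max\ \langle\bar\xi,x\rangle,\quad \min\ w_N(x):=\frac1N\sum_{i=1}^N|\langle\xi^i-\bar\xi,x\rangle|\quad\text{subject to } x\in\bar X. \tag{2}$$

Kaňková [4] brings together this risk measure, the weight approach to multiobjective problems, and Pareto tails. She studies the error of empirical optimal values; see also [5]. We study the size of the empirical answer. Problem (2) is a two–objective linear program, so its frontier has finitely many vertices (extreme efficient points). Let $V_N$ be their number. A parametric simplex method, such as that of Ruszczyński and Vanderbei [13], has to visit all of them. How large is $V_N$, and do heavy tails change it?

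We know of no earlier treatment of this question. Counting bases gives $V_N=O(N^{n-1})$. The frontier is dual to a planar section of a zonotope, and such sections can have that many vertices [12]. The closest probabilistic results concern quantile regression. Portnoy [10] bounded the number of breakpoints there by $O_P(N\log N)$. Knight [6] found the limit law of the optimal basis at a fixed quantile, and the squared determinant weight used below comes from that law.

We obtain the exact first order behaviour of $V_N$. The difficulties are that the centring couples all observations, that assets enter and leave the portfolio, and that the variance may be infinite. Under the assumptions of Section 3, and for elliptical returns with scatter matrix $\Sigma$, the result is
$$\frac{V_N}{N}\ \xrightarrow{P}\ \sum_{j=1}^M\kappa_{k_j}\arccos\frac{\langle x^{j-1},\Sigma x^j\rangle}{\sigma(x^{j-1})\sigma(x^j)},\qquad \kappa_k=\frac{2\,\Gamma(\frac{k+1}2)}{\pi^{3/2}\,\Gamma(\frac k2)}. \tag{3}$$
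Here $\sigma(x)^2=\langle x,\Sigma x\rangle$. The points $x^0,\dots,x^M$ are the Markowitz corner portfolios [9] for $(\mu,\Sigma)$, running from the tangency portfolio to the asset with the greatest mean. The number of assets held between $x^{j-1}$ and $x^j$ is $k_j$.

Two classical devices enter the proof: summation over bases, as in Koenker and Bassett [7], and Doeblin's extraction of a uniform component from a density. We need no local central limit theorem. Its normalizing constant is replaced by the fact that each weight has essentially one optimal basis.

## 2 Some Definitions and Auxiliary Assertions

This section treats a problem without constraints. The letters $L,c$ denote positive constants that do not depend on $N$ and may change from line to line. A *box* is a product of nondegenerate compact intervals, and $|J|$ is the volume of the box $J$.

### 2.1 Bases

Let $1\le q\le d$. Let $\zeta_i=(a_i,b_i)\in R^d\times R$ be independent, with a common density $p$ and finite mean $m$. Let $U\subset R^d$ be compact. For $y,u\in R^d$ put
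$$y^u=(y,-\langle y,u\rangle),\qquad \rho_u(y)=p(m+y^u),\qquad \bar\rho(y)=\sup_{u\in U,\ |z-m|\le1}p(z+y^u).$$
Throughout Section 2 we assume the following.

- **B.1** The density $p$ is bounded. It is continuous and positive on an open convex set, and zero outside it. (This set then contains $m$.)
- **B.2** $\int(1+|y|)^2\bar\rho(y)\,dy<\infty$.
- **B.3** $B$ is a $d\times q$ matrix of rank $q$ whose first column is $\mathsf Ea_1$.

For $z\in R^{d+1}$, let $B(z)$ be $B$ with its first column replaced by the first $d$ coordinates of $z$. Let $\bar\zeta=(\bar a,\bar b)$ be the sample mean, and put
$$r_i(u)=\langle\zeta_i-\bar\zeta,(u,1)\rangle,\qquad W_N=\frac1N\sum_i|r_i|,\qquad W(u)=\mathsf E|\langle\zeta_1-m,(u,1)\rangle|.$$
For $\tau\in R^q$ we consider the following problem.

Find
$$\tilde\varphi_N(\tau)=\inf\{W_N(u)-\langle B(\bar\zeta)\tau,u\rangle\mid u\in R^d\}. \tag{4}$$

For $N\ge d+2$, any $d+1$ of the vectors $\zeta_i-\bar\zeta$ have a joint density. Hence, almost surely, any $d$ of the residuals $r_i$ have exactly one common zero, and no $d+1$ of them have any.

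A *basis* is an ordered $d$–tuple $I$ of distinct indices. Let $u_I$ be the common zero of its residuals, and let $Y_I$ be the matrix with columns $a_i-\bar a$, $i\in I$. Put $Q=[-1,1]^d$ and
$$S_I=\sum_{j\notin I}\operatorname{sgn}(r_j(u_I))(a_j-\bar a),\qquad \theta_I(\tau)=Y_I^{-1}\big(NB(\bar\zeta)\tau-S_I\big).$$
Then $N\partial W_N(u_I)=S_I+Y_IQ$. So $u_I$ solves (4) if and only if $\theta_I(\tau)\in Q$. It is the only solution if $\theta_I(\tau)$ lies in the interior $Q^\circ$.

Every extreme point of the solution set is some $u_I$. Indeed, if fewer than $d$ residuals vanish at a point, the objective is affine on a short segment centred there.

We write $GL_d$ for the invertible $d\times d$ matrices, and $y_1,\dots,y_d$ for the columns of a matrix $Y$.

**Lemma 1.** Let $\mathcal Y\subset GL_d$ be compact and $R>0$. Almost surely, for every $g\in R^d$, at most $L(\mathcal Y,R)$ bases satisfy $Y_I\in\mathcal Y$ and $|S_I-g|\le R$.

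*Proof.* Subdifferentials of a convex function at different points have disjoint interiors. The sets $S_I+Y_IQ$ in question have volumes bounded below and lie in a ball of bounded radius. Each belongs to $d!$ bases. □

Let $k\in\{1,2\}$ and $N'=N-kd$, and let $m'=(a',b')$ be the mean of $\zeta_1,\dots,\zeta_{N'}$. Take matrices $Y_1,\dots,Y_k$ and points $u_1,\dots,u_k$. List the vectors $y^{u_\nu}$, where $y$ is a column of $Y_\nu$, as $z_1,\dots,z_{kd}$, and put $e=\sum z_i$.

Complete $\zeta_1,\dots,\zeta_{N'}$ by the $kd$ points $m'+e/N'+z_i$. The completed sample has mean
$$\bar\zeta=m'+e/N'.$$
The added points form bases $I_\nu$ with $Y_{I_\nu}=Y_\nu$ and $u_{I_\nu}=u_\nu$. Let $\mathsf E_{Y,u}$ denote expectation for the completed sample.

**Lemma 2.** If $\Phi\ge0$ is a measurable function of $\bar\zeta$ and $(Y_{I_\nu},u_{I_\nu},S_{I_\nu})_{\nu\le k}$, then
$$\mathsf E\sum_{I_1,\dots,I_k\text{ disjoint}}\Phi=\beta_N\iint\prod_\nu|\det Y_\nu|\ \mathsf E_{Y,u}\Big[\Phi\prod_{i=1}^{kd}p(\bar\zeta+z_i)\Big]\,dY\,du,$$
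where $\beta_N=\frac{N!}{N'!}(N/N')^{d+1}\sim N^{kd}$.

*Proof.* The $N!/N'!$ terms have equal expectations. Condition on the first $N'$ observations and substitute $m'+e/N'+z_i$ for the others. As a map of $(z_i)$, this has Jacobian $(1+kd/N')^{d+1}$. The map $(Y,u)\mapsto(z_i)$ has Jacobian $\prod|\det Y_\nu|$. □

For weights $\tau^1,\dots,\tau^k$ and the completed sample, define
$$H_\nu=NB(\bar\zeta)\tau^\nu-S_{I_\nu}=Y_\nu\,\theta_{I_\nu}(\tau^\nu),$$
$$G_\nu=NB(m')\tau^\nu-\sum_{j\le N'}\operatorname{sgn}\langle\zeta_j-m',(u_\nu,1)\rangle\,(a_j-a').$$
Write $H=(H_\nu)$ and $G=(G_\nu)$. The vector $G$ does not depend on the matrices $Y_\nu$.

### 2.2 Upper Bounds

Since $\mathsf E|\zeta_1|<\infty$, the events
$$\Omega_N=\{|\bar\zeta-m|\le\delta_N,\ \max_i|\zeta_i-\bar\zeta|\le\delta_NN\}$$
have probability tending to one if $\delta_N\to0$ slowly enough. In this subsection all weights lie in a fixed bounded set.

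**Lemma 3.** For large $N$, every $\tau$ and every measurable $\Phi\ge0$,
$$\mathsf E\,1_{\Omega_N}\sum_I\Phi(Y_I)1\{u_I\in U,\ \theta_I(\tau)\in2Q\}\le L\int\Phi(Y)|\det Y|\prod_i(1+|y_i|)\bar\rho(y_i)\,dY.$$

*Proof.* Take $k=1$. Then $e\perp(u,1)$, so the signs $s_j$ in $S_I$ and in $G$ agree. Therefore
$$H=G+\frac{N\tau_1+\sum_js_j}{N'}\sum_iy_i, \tag{5}$$
and the scalar coefficient is bounded.

Choose $\delta>0$ such that $p\ge c$ on the ball of radius $2\delta$ about $m$. Define a measure on $R^d$ by
$$\mathcal M(D)=N^d\int_UP\{G\in D,\ |m'-m|\le\delta\}\,du.$$
We claim that every unit ball has $\mathcal M$–measure at most $L$.

Fix a compact set $\mathcal Y_0\subset GL_d$ of positive measure, consisting of matrices so small that $|\bar\zeta+z_i-m|\le2\delta$ whenever $Y\in\mathcal Y_0$, $u\in U$ and $|m'-m|\le\delta$. For $Y\in\mathcal Y_0$, relation (5) shows that $|G-g|\le1$ implies $|H-g|\le R$ with a fixed $R$. Lemmas 2 and 1 now give
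$$c\,\mathcal M\{g':|g'-g|\le1\}\le\mathsf E\,\#\{I:\ Y_I\in\mathcal Y_0,\ |NB(\bar\zeta)\tau-S_I-g|\le R\}\le L.$$
This proves the claim.

Now let $Y$ be arbitrary. On $\Omega_N$ we have $|\bar\zeta-m|\le1$ and $|m'-m|\le\delta$ for large $N$. By (5), $\theta_I(\tau)\in2Q$ implies $G\in LYQ$. This parallelotope is covered by $L\prod(1+|y_i|)$ unit balls. The assertion follows from Lemma 2 and the bound $p(\bar\zeta+z_i)\le\bar\rho(y_i)$. □

For a box $J$ and a measurable set $\mathcal Y\subset GL_d$, put
$$K_N(J,\mathcal Y)=\#\{I:\ u_I\in U,\ Y_I\in\mathcal Y,\ \theta_I(J)\cap Q\ne\emptyset\}.$$

**Proposition 1.** With $L$ independent of $J$ and $\mathcal Y$,
$$\limsup_NN^{-q}\,\mathsf E\,1_{\Omega_N}K_N(J,\mathcal Y)\le L|J|\int_{\mathcal Y}\prod_i(1+|y_i|)^2\bar\rho(y_i)\,dY.$$

*Proof.* Work on $\Omega_N$ with $N$ large. Put $D=Y_I^{-1}B(\bar\zeta)$, so that
$$\theta_I(\tau+t)=\theta_I(\tau)+NDt. \tag{6}$$
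If $\theta_I(\tau)\in Q$, then $\theta_I(\tau+t)\in2Q$ on the ellipsoid $\{t:|NDt|\le1\}$. By B.3, this ellipsoid has diameter at most $L\|Y_I\|/N\le L\delta_N$.

Let $\Phi(Y)$ be the greatest modulus of a $q\times q$ minor of $Y^{-1}$. By the Cauchy–Binet formula, the ellipsoid has volume at least $cN^{-q}/\Phi(Y_I)$. If $J_N$ is the $L\delta_N$–neighbourhood of $J$, it follows that
$$K_N(J,\mathcal Y)\le LN^q\int_{J_N}\sum_I\Phi(Y_I)1\{Y_I\in\mathcal Y,\ u_I\in U,\ \theta_I(\tau)\in2Q\}\,d\tau.$$
By Jacobi's identity, $\Phi(Y)|\det Y|$ is the modulus of a minor of $Y$ of order $d-q$. Hadamard's inequality gives
$$\Phi(Y)|\det Y|\le\prod_i(1+|y_i|). \tag{7}$$
It remains to apply Lemma 3. □

### 2.3 Local Equidistribution

Let $\chi$ be the uniform probability density on the unit ball of $R^{kd}$.

**Lemma 4.** Let $k\in\{1,2\}$ and $R>0$, and let $u^0_1,\dots,u^0_k$ be distinct. If

1. $\|Y_\nu\|\le R$ and $|u_\nu-u^0_\nu|\le\delta_N$ for all $\nu$,
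2. $\Phi(z,g)\in[0,R]$ is measurable and vanishes unless $|z-m|\le\delta_N$ and $|g|\le R$,

then, uniformly in $Y$, $u$ and $\Phi$,
$$\mathsf E_{Y,u}\Phi(\bar\zeta,H)=(1+o(1))\,\mathsf E\Big[\chi(G)\int\Phi(m',g)\,dg\Big]+O(e^{-c\sqrt N}).$$

*Proof. Step 1.* Let $f_l$ be the density of a sum of $l$ independent variables uniform on $[-\frac12,\frac12]$. We show that, for each fixed $L$,
$$f_l(t+h)/f_l(t)\to1\quad\text{uniformly for }|t|\le Ll^{3/4},\ |h|\le L. \tag{8}$$
The function $f_l$ is even, log–concave and at most 1. Put $t_l=2Ll^{3/4}$. Suppose that $(-\log f_l)'(t_l)\ge2\eta>0$ for infinitely many $l$. For these $l$ we have $f_l(t)\le e^{-2\eta(t-t_l)}$ when $t\ge t_l$, and so
$$\Big(\frac{\sinh(\eta/2)}{\eta/2}\Big)^l=\int e^{\eta t}f_l(t)\,dt\le(1+1/\eta)e^{\eta t_l}.$$
This is false for large $l$. By convexity and symmetry, $(\log f_l)'\to0$ uniformly on $[-t_l,t_l]$, which gives (8).

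*Step 2.* The forms $z\mapsto\langle z-m,(u^0_\nu,1)\rangle$ are linearly independent. So there are disjoint closed cubes $D_0,\dots,D_k$, on which $p\ge c$, such that the $\nu$th form is negative on $D_\nu$ and positive on the other cubes. For large $N$ these signs persist when $m$ and $u^0_\nu$ are moved by at most $\delta_N$.

Generate each of $\zeta_1,\dots,\zeta_{N'}$ by first drawing a label from $\{0,\dots,k,*\}$. Each numerical label $\nu$ has a small fixed probability and produces a uniform point of $D_\nu$. The label $*$ produces a point from the remaining part of $p$. Let $Z_\nu$ be the sum of the points labelled $\nu$, and let $Z=(Z_0,\dots,Z_k)$.

Condition on the labels and on the points labelled $*$. Outside an event of probability $O(e^{-cN})$, each numerical label occurs at least $cN$ times. By (8), a bounded shift then changes the conditional density of $Z$ by a factor $1+o(1)$ within distance $N^{3/4}$ of its mean. By Hoeffding's inequality [3], the remaining region has probability $O(e^{-c\sqrt N})$, with or without the shift.

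*Step 3.* Assign to the numerically labelled points the signs of their cubes. Then $(\bar\zeta,H)$ and $(m',G)$ become functions $\Psi(Z)$ and $\Psi'(Z)$. Each gives the correct value whenever its first component is within $\delta_N$ of $m$.

For $h_\nu\in R^d$, add $(h_\nu,0)$ to $Z_\nu$ for $\nu\ge1$, and add $-e-\sum_\nu(h_\nu,0)$ to $Z_0$. After this shift, $\bar\zeta$ equals the original $m'$. Hence the points labelled $*$ have the signs that occur in $G$, and $H_\nu$ becomes
$$G_\nu+e^a+2h_\nu-v_\nu.$$
Here $e^a$ consists of the first $d$ coordinates of $e$. The vector $v_\nu$ is the contribution of the other added basis to $S_{I_\nu}$, and is zero if $k=1$. Both are bounded and depend only on $(Y,u)$.

Thus for each $|g|\le R+1$ there is a bounded deterministic shift $h$ with $\Psi(Z+h)=\Psi'(Z)+(0,g)$. By Step 2,
$$\mathsf E_{Y,u}[\Phi(\bar\zeta,H)\chi(H-g)]=(1+o(1))\,\mathsf E[\Phi(m',G+g)\chi(G)]+O(e^{-c\sqrt N}).$$
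Both expectations vanish for $|g|>R+1$. Integration over $|g|\le R+1$ finishes the proof. □

The function $W$ is differentiable because $\zeta_1$ has a density. It is strictly convex because $p>0$ near $m$. For the rest of Section 2 we also assume:

- **B.4** $J$ is a box, and for every $\tau\in J$ the function $W(u)-\langle B\tau,u\rangle$ has a minimizer $u(\tau)\in\operatorname{int}U$.

The map $u(\cdot)$ is continuous. It is injective, since $\nabla W(u(\tau))=B\tau$.

Almost surely $W_N\to W$ uniformly on compact sets [11, Theorem 10.8]. On a sphere of fixed radius about $u(\tau)$, the limit objective exceeds its minimum by a positive amount, uniformly in $\tau\in J$. By convexity, if $\delta_N\to0$ slowly enough, the following event has probability tending to one:

**(E)** For all $\tau\in J$, problem (4) has a solution, and every $u$ with $\operatorname{dist}(\partial W_N(u),B(\bar\zeta)\tau)\le N^{-1/2}$ satisfies $|u-u(\tau)|\le\delta_N$.

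A *test function* is a bounded measurable function $\psi(Y,\theta,z)\ge0$, defined for $z$ near $m$, with two properties. It vanishes for $(Y,\theta)$ outside a fixed compact subset of $GL_d\times R^d$, and $\int\psi(Y,\theta,z)\,d\theta$ is continuous in $z$. Put
$$\omega_u(Y)=(\det Y)^2\prod_i\rho_u(y_i),\qquad \Lambda_\tau(\psi)=\iint\psi(Y,\theta,m)\,\omega_{u(\tau)}(Y)\,d\theta\,dY,$$
$$X_N(\tau,\psi)=\frac1{d!}\sum_I\psi(Y_I,\theta_I(\tau),\bar\zeta)\,1\{|u_I-u(\tau)|\le\delta_N,\ |\bar\zeta-m|\le\delta_N\}.$$
By Lemma 1, $X_N(\tau,\psi)$ is bounded uniformly in $N$ and $\tau$. On $\Omega_N\cap(\mathrm E)$ the indicator can be omitted for large $N$, because $S_I/N\in\partial W_N(u_I)$. By B.1 and B.2,
$$0<\Lambda_\tau(1_Q)=2^d\int\omega_{u(\tau)}(Y)\,dY<\infty.$$

**Proposition 2.** Let $k\in\{1,2\}$, let $\tau^1,\dots,\tau^k\in J$ be distinct, and let $\psi$ be a test function. Then
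$$\mathsf E\prod_{\nu\le k}X_N(\tau^\nu,\psi)\longrightarrow\prod_{\nu\le k}\frac{\Lambda_{\tau^\nu}(\psi)}{\Lambda_{\tau^\nu}(1_Q)}.$$

*Proof.* We carry out the argument first for $k=1$ and then for $k=2$.

For $k=2$, pairs of bases with a common index are negligible. Indeed, a common index gives a column $y$ of $Y_{I_1}$ with $\langle y,u_{I_1}-u_{I_2}\rangle=0$. Hence
$$|\langle y,u(\tau^1)-u(\tau^2)\rangle|\le L\delta_N.$$
Since $u(\tau^1)\ne u(\tau^2)$, the case $k=1$ shows that the expected number of such $I_1$ in the support of $\psi$ tends to zero. The number of possible $I_2$ is bounded.

To the sum over disjoint bases apply Lemma 2, and then Lemma 4 with $u^0_\nu=u(\tau^\nu)$ and
$$\Phi(z,g)=1\{|z-m|\le\delta_N\}\prod_ip(z+z_i)\prod_\nu\psi(Y_\nu,Y_\nu^{-1}g_\nu,z).$$
The substitution $g_\nu=Y_\nu\theta_\nu$ produces a second factor $|\det Y_\nu|$.

A hyperplane through $m$ meets the boundary of the convex set in B.1 in a set of $d$–dimensional measure zero. Bounded convergence therefore gives
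$$\iint\prod_\nu|\det Y_\nu|\,\Phi(z,g)\,dg\,dY\longrightarrow\prod_\nu\Lambda_{\tau^\nu}(\psi),$$
uniformly for $|z-m|\le\delta_N$ and $|u_\nu-u^0_\nu|\le\delta_N$. Consequently
$$\mathsf E\prod_\nu X_N(\tau^\nu,\psi)=\lambda_N\Big(\prod_\nu\Lambda_{\tau^\nu}(\psi)+o(1)\Big)+o(1), \tag{9}$$
where
$$\lambda_N=\frac{\beta_N}{(d!)^k}\int_{\max_\nu|u_\nu-u^0_\nu|\le\delta_N}\mathsf E\big[\chi(G)1\{|m'-m|\le\delta_N\}\big]\,du.$$

The number $\lambda_N$ does not depend on $\psi$, so special test functions identify its limit. Let $\mathcal Y\subset GL_d$ be compact.

For $\psi=1_{\mathcal Y}1_{Q^\circ}$ we have $X_N\le1$, by uniqueness of the solution. Then (9), with $\mathcal Y\uparrow GL_d$, gives
$$\limsup_N\lambda_N\prod_\nu\Lambda_{\tau^\nu}(1_Q)\le1.$$

For $\psi=1_{\mathcal Y}1_Q$ we have $X_N\ge1$ on $\Omega_N\cap(\mathrm E)$, unless some optimal basis has $Y_I\notin\mathcal Y$. By Lemma 3, this exception has probability at most
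$$L\int_{GL_d\setminus\mathcal Y}\prod_i(1+|y_i|)^2\bar\rho(y_i)\,dY,$$
which tends to zero as $\mathcal Y\uparrow GL_d$. Hence the corresponding lower limit is at least 1. Substitution into (9) proves the assertion. □

### 2.4 Counting the Affine Pieces

For a $d\times q$ matrix $D$, let $[D]$ be the sum of the moduli of its $q\times q$ minors. For $q=1$ this is the $\mathcal L_1$ norm. Define
$$\gamma(u)=2^{-q}\,\frac{\int[Y^{-1}B]\,\omega_u(Y)\,dY}{\int\omega_u(Y)\,dY}. \tag{10}$$
By (7), B.1 and B.2, the function $\gamma$ is positive and bounded on $U$.

An *affine piece* of a function on $J$ is an affine function that coincides with it on a nonempty open subset of $J$.

**Proposition 3.** Let $\tilde V_N(J)$ be the number of affine pieces of $\tilde\varphi_N$ on $J$. If B.1–B.4 hold, then
$$N^{-q}\tilde V_N(J)\xrightarrow{P}\int_J\gamma(u(\tau))\,d\tau.$$

*Proof.* Work on $\Omega_N\cap(\mathrm E)$ with $N$ large. Every affine piece is given by an optimal basis. Conversely, different index sets with $\theta_I(J^\circ)\cap Q^\circ\neq\emptyset$ give different pieces, by uniqueness of the solution. Define $K^\circ_N$ like $K_N$, with $J^\circ$ and $Q^\circ$ in place of $J$ and $Q$. For compact $\mathcal Y\subset GL_d$ we obtain
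$$K^\circ_N(J,\mathcal Y)\le d!\,\tilde V_N(J)\le K_N(J,\mathcal Y)+K_N(J,GL_d\setminus\mathcal Y). \tag{11}$$

With $D=Y^{-1}B(z)$ and $D^+=(D^TD)^{-1}D^T$, put
$$\psi(Y,\theta,z)=1_{\mathcal Y}(Y)\,1\{\theta\in Q+DR^q\}\,1\{D^+\theta\in[0,1]^q\}.$$
For $Y\in\mathcal Y$, its integral over $\theta$ is $\sqrt{\det D^TD}$ times the volume of the orthogonal projection of $Q$ along $DR^q$. This is the coefficient of $t^q$ in the volume of the zonotope $Q+tD[0,1]^q$. The volume of a zonotope is the sum of the moduli of the determinants formed from its generators, so
$$\int\psi\,d\theta=1_{\mathcal Y}(Y)\,2^{d-q}[D].$$
For $Y\in\mathcal Y$ and $z$ near $m$, the matrix $D$ stays in a compact set of matrices of rank $q$. Thus $\psi$ is a test function.

By (6), each basis with $Y_I\in\mathcal Y$ satisfies
$$N^q\int_{R^q}\psi(Y_I,\theta_I(\tau),\bar\zeta)\,d\tau=1\{\theta_I(R^q)\cap Q\neq\emptyset\}.$$
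The weights at which the integrand is nonzero, together with those at which $\theta_I(\tau)\in Q$, form a set of diameter at most $L/N$. If this set comes within $L/N$ of $\partial J$, then $S_I$ is at bounded distance from $NB(\bar\zeta)\partial J$. By Lemma 1, this happens for $O(N^{q-1})$ bases. Therefore
$$\frac{K_N(J,\mathcal Y)}{d!\,N^q}=\int_JX_N(\tau,\psi)\,d\tau+O(1/N).$$

By Proposition 2 and bounded convergence, the integral converges in mean square to
$$\int_J\frac{\Lambda_\tau(\psi)}{\Lambda_\tau(1_Q)}\,d\tau.$$
Replacing $Q$ by $Q^\circ$ in $\psi$ gives the same limit for $K_N^\circ$. As $\mathcal Y\uparrow GL_d$, this limit increases to $\int_J\gamma(u(\tau))\,d\tau$, and the last term of (11) becomes negligible by Proposition 1. □

## 3 Main Results

We allow $q$ linear criteria, $1\le q<n$, besides the risk. Let $C=(\mu,C')$ and $C_N=(\bar\xi,C')$, where $C'$ is a deterministic $n\times(q-1)$ matrix. Let $\Delta=\{x\ge0:\sum x_k=1\}$. The weight approach gives the following problem.

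Find
$$\varphi_N(\tau)=\min\{w_N(x)-\langle C_N\tau,x\rangle\mid x\in\Delta\},\qquad\tau\in R^q. \tag{12}$$

Let $\varphi$ be defined in the same way from $w$ and $C$. Let $V_N(J)$ be the number of affine pieces of $\varphi_N$ on a box $J$. For positive weights, these pieces correspond to the extreme efficient points in criterion space supported by weights in $J^\circ$; see [2].

Our assumptions are the following.

- **A.1** The sample is independent. The vector $\xi$ has a density $f$ that is continuous and positive on an open convex set, and zero outside it.
- **A.2** One of the following bounds holds:
  - (a) $f(z)\le L(1+|z|)^{-n-\alpha}$ with $\alpha>1$;
  - (b) $f(z)\le L\prod_k(1+|z_k|)^{-1-\alpha_k}$ with all $\alpha_k>2$.
- **A.3** Any $q+1$ rows of the matrix $(\mathbf 1,C)$ are linearly independent. For $q=1$ this says that the means are distinct.

Case (a) covers normal laws and Student laws with $\alpha>1$ degrees of freedom. It also covers the multivariate Pareto law of the first kind,
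$$f(z)\propto\Big(\sum_kz_k/\theta_k-n+1\Big)^{-n-\alpha},\qquad z_k>\theta_k>0,\quad\alpha>1.$$
Case (b) covers independent Pareto components with different indices.

The function $w$ is differentiable away from zero and strictly convex on $\Delta$. So the true weighted problem has a unique solution $x(\tau)$, continuous in $\tau$. Let $A(\tau)$ be its support. By the optimality conditions, the numbers $\partial_kw(x(\tau))-(C\tau)_k$ attain their minimum at every $k\in A(\tau)$.

We call $\tau$ *regular* if they attain it nowhere else (strict complementarity). By continuity, the regular weights form an open set on which $A(\tau)$ is locally constant.

- **A.4** Almost every weight in the range considered is regular.

**Remark.** Assumptions A.3 and A.4 exclude only exceptional cases. Drusvyatskiy and Lewis [1] proved that, for a proper convex function $h$ and almost every $v$, each minimizer $x$ of $h-\langle v,\cdot\rangle$ satisfies $v\in\operatorname{ri}\partial h(x)$. Apply this to $w$ restricted to $\Delta$. By Fubini's theorem, if the law of $\xi-\mu$ is fixed, A.4 holds for almost every $\mu$. Clearly A.3 holds for almost every $C$.

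### 3.1 Law of Large Numbers

Consider a set of assets $A=\{k_1,\dots,k_{d+1}\}$ with $d\ge q$. Put
$$a=(\xi_{k_i}-\xi_{k_{d+1}})_{i\le d},\qquad b=\xi_{k_{d+1}},\qquad u=(x_{k_i})_{i\le d}.$$
Let $B$ have rows $C_{k_i}-C_{k_{d+1}}$, where $C_k$ is the $k$th row of $C$. Problem (12), restricted to the assets in $A$ and without sign constraints, is then problem (4), up to a term linear in $\tau$.

**Lemma 5.** Under A.1–A.3, conditions B.1–B.3 hold for every such $A$ and every compact $U$.

*Proof.* Condition B.3 follows from A.3. An affine subspace that meets an open convex set meets its boundary in a relatively null set. So B.1 follows from A.1 and A.2 by dominated convergence.

In case (a), integrating out the other assets gives $\bar\rho(y)\le L(1+|y|)^{-d-1-\alpha}$. This implies B.2.

In case (b), the vector $y^u$ corresponds to the return vector $(y,0)-\langle y,u\rangle\mathbf 1\in R^A$, whose norm is at least $c|y|$. The function
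$$\bar f(z)=(1+|z|)^2\prod_{k\in A}(1+|z_k|)^{-1-\alpha_k}$$
is integrable, and a bounded shift changes it by a bounded factor. Hence
$$(1+|y|)^2\bar\rho(y)\le L\sup_t\bar f((y,0)+t\mathbf 1)\le L\int\bar f((y,0)+t\mathbf 1)\,dt. \tag{13}$$
The right–hand side is integrable in $y$. □

Let $\gamma^*(\tau)$ be the value of (10) for the set $A(\tau)$ at the point $x(\tau)$. Put $\gamma^*(\tau)=0$ if $|A(\tau)|\le q$. This function is bounded.

**Theorem 1.** Let $J\subset R^q$ be a box and let A.1–A.3 hold. Then $V_N(J)=O_P(N^q)$. If A.4 also holds on $J$, then
$$N^{-q}V_N(J)\xrightarrow{P}\int_J\gamma^*(\tau)\,d\tau.$$

*Proof. Step 1: an arbitrary box $J'\subset J$.* For each affine piece, choose a weight in the corresponding open set and an extreme point $x$ of the solution set. The point $x$ determines the piece.

If $x$ has support $A$, it is either a vertex of $\Delta$ or a solution $u_I$ of the unconstrained problem for $A$. Sets with $|A|\le q$ supply $O(N^{q-1})$ such points. For the other sets use Proposition 1 with $U=\{u\ge0:\sum u_i\le1\}$. Intersecting the events $\Omega_N$ over all $A$, we get
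$$\limsup_NN^{-q}\,\mathsf E\,1_{\Omega_N}V_N(J')\le L|J'|. \tag{14}$$
This proves the first assertion.

*Step 2: a box $J'$ of regular weights.* The support $A$ is constant on $J'$. Almost surely $w_N\to w$ locally uniformly.

Suppose that $\tau_N\to\tau\in J'$ and that $x_N$ solves (12) at $\tau_N$. Then $x_N\to x(\tau)$, and all subgradients of $w_N$ at $x_N$ tend to $\nabla w(x(\tau))$ [11, Theorem 24.5]. Regularity and the optimality conditions force $x_N$ to have support $A$ for large $N$.

By compactness, this holds simultaneously for all weights in $J'$. Thus $\varphi_N$ eventually equals the unconstrained value for $A$ on $J'$. Proposition 3 gives
$$N^{-q}V_N(J')\xrightarrow{P}\int_{J'}\gamma^*.$$
If $|A|\le q$, the same conclusion follows from the bound $O(N^{q-1})$.

*Step 3.* The nonregular weights in $J$ form a compact null set. Partition $J$ into boxes so finely that those meeting this set have total volume below $\varepsilon$. The count $V_N$ is subadditive. Step 2, (14) and Markov's inequality give the required upper bound as $\varepsilon\to0$.

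For the lower bound, keep the regular boxes with $|A|>q$ and shrink them slightly, so that they become disjoint. The map $x(\cdot)$ is injective on their union by A.3, so their images are disjoint compact sets. Empirical solutions converge uniformly. Hence, for large $N$, no solution, and therefore no affine piece, belongs to two of these boxes. Sum the limits from Step 2, and let the shrinking and $\varepsilon$ tend to zero. □

We return to problem (2), where $q=1$. If $\max_k\mu_k>0$, put
$$\tau_0=\min\{w(x)/\langle\mu,x\rangle\mid x\in\Delta,\ \langle\mu,x\rangle>0\}.$$

**Theorem 2.** Let $q=1$ and $\max_k\mu_k>0$. If A.1–A.3 hold, and A.4 holds on $(\tau_0,\infty)$, then
$$\frac{V_N}N\xrightarrow{P}\int_{\tau_0}^\infty\gamma^*(\tau)\,d\tau<\infty.$$

*Proof.* By homogeneity, the weighted empirical value over $\bar X$ is $\min\{0,\varphi_N(\tau)\}$. The number of its affine pieces on $(0,\infty)$ is $V_N$.

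The function $\varphi$ is positive on $[0,\tau_0)$ and negative on $(\tau_0,\infty)$. So, almost surely, the concave function $\varphi_N$ eventually has a single positive zero $\tau_0^N$, and $\tau_0^N\to\tau_0$.

The subgradients of $w_N$ are bounded in norm by $N^{-1}\sum|\xi^i-\bar\xi|$, and the means are distinct. Hence there is a constant $T>\tau_0$ such that, eventually, the asset with the greatest mean is the only solution of (12) for all $\tau\ge T$. The same holds for the true problem.

Thus $V_N=1+V_N([\tau_0^N,T])$ for large $N$. Apply Theorem 1 on $[\tau_0+\varepsilon,T]$ and (14) on $[\tau_0-\varepsilon,\tau_0+\varepsilon]$. □

### 3.2 Elliptical Distributions

**Theorem 3.** Let the assumptions of Theorem 2 hold. If $\xi=\mu+\Sigma^{1/2}\eta$, where $\Sigma$ is positive definite and $\eta$ is spherically symmetric, then (3) holds.

*Proof.* We have $w=a_0\sigma$ with $a_0=\mathsf E|\eta_1|$. Comparing optimality conditions shows that $x(\tau)$ minimizes $\frac12\sigma(x)^2-t\langle\mu,x\rangle$ on $\Delta$ for $t=\tau\sigma(x(\tau))/a_0$. This $t$ is continuous and increasing in $\tau$. So, for $\tau\ge\tau_0$, the solution runs once through the polygonal line $x^0,\dots,x^M$.

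Consider an open segment of this line, with support $A$ of size $k=d+1$. Restrict $\mu$, $\Sigma$ and $x$ to $A$, and put
$$v=\Sigma^{1/2}x/\sigma(x),\qquad \beta=\Sigma^{-1/2}(\mu-\langle\mu,x\rangle\mathbf 1).$$
The vector $v$ has length one. The optimality condition is $a_0v=\Sigma^{-1/2}(\tau\mu+\lambda\mathbf 1)$. By the implicit function theorem we may differentiate it in $\tau$. Since $v'\perp v$, we get
$$a_0v'=\beta. \tag{15}$$

The map $y\mapsto\Sigma^{-1/2}((y,0)-\langle y,u\rangle\mathbf 1)$ is a linear isomorphism of $R^d$ onto $v^\perp$. It sends $B$ to $\beta$. It sends $\rho_u$ to a multiple of $\rho$, the restriction to $v^\perp$ of the $k$–dimensional marginal density of $\eta$. Expression (10) is invariant under this change. In orthonormal coordinates on $v^\perp$, Cramer's rule gives
$$\gamma^*=\frac d2\,\frac{\int|\det(y_1,\dots,y_d)|\,|\det(y_1,\dots,y_{d-1},\beta)|\prod\rho(y_i)\,dY}{\int\det(y_1,\dots,y_d)^2\prod\rho(y_i)\,dY}.$$

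Write each determinant as the volume spanned by $y_1,\dots,y_{d-1}$ times a component along their unit normal, and integrate first over $y_d$. Since $\rho$ is radial, the normal is uniformly distributed. We obtain
$$\gamma^*=\frac d2\,e_d\,|\beta|\,\frac{M_1}{M_2},\qquad e_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.$$
Here $e_d$ is the mean modulus of a coordinate on the unit sphere of $R^d$, and $M_j$ is the $j$th absolute moment of one coordinate under $\rho(y)\,dy$.

Let $h(|\cdot|)$ be the two–dimensional marginal density of $\eta$. Integrating out the other coordinates gives $M_j=2\int_0^\infty t^jh(t)\,dt$. Polar coordinates give
$$1=2\pi\int_0^\infty th(t)\,dt,\qquad a_0=4\int_0^\infty t^2h(t)\,dt.$$
Thus $M_1=1/\pi$ and $M_2=a_0/2$. With (15),
$$\gamma^*=\frac{d\,e_d}\pi\,|v'|=\kappa_k|v'|. \tag{16}$$

Along the segment, $v$ traces a great circle arc whose length is the angle in (3). Weights at which a single asset is held contribute zero. Theorem 2 finishes the proof. □

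**Remark.** The limit depends only on $(\mu,\Sigma)$. It is the same for normal returns as for Student returns of infinite variance. The coefficients are
$$\kappa_2=\frac1\pi,\qquad\kappa_3=\frac4{\pi^2},\qquad\kappa_4=\frac3{2\pi},\qquad\kappa_k\sim\frac{\sqrt{2k}}{\pi^{3/2}}.$$
Along a true segment of angle $\vartheta$, about $N\vartheta/\pi$ centred observations change sign. Counting these changes therefore underestimates the number of vertices by the factor $\pi\kappa_k$, which exceeds one for $k\ge3$.

## 4 Application to More General Problems

### 4.1 Components with Different Tail Indices

If the set of assets held does not change, independent Pareto components may also have infinite variance.

**Theorem 4.** Let A.1 and A.3 hold. If

1. the bound in A.2(b) holds with all $\alpha_k>1$,
2. every weight in the box $J$ is regular,

then $N^{-q}V_N(J)\xrightarrow{P}\int_J\gamma^*(\tau)\,d\tau$.

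*Proof.* Only Step 2 of the proof of Theorem 1 is needed. There we may take $U$ to be a compact subset of the open simplex. Conditions B.1 and B.3 follow as in Lemma 5.

For $u\in U$, the vector $z=(y,0)-\langle y,u\rangle\mathbf 1$ is orthogonal to a portfolio whose weights on $A$ are all at least $c$. So two of its coordinates have modulus at least $c|z|$. Therefore
$$(1+|y|)^2\prod_{k\in A}(1+|z_k|)^{-1-\alpha_k}\le L\prod_{k\in A}(1+|z_k|)^{-\alpha_k}.$$
The last product is integrable. Using it as $\bar f$ in (13) proves B.2. □

### 4.2 Redundant Assets

Assumption A.4 cannot be omitted from Theorem 1.

**Proposition 4.** Let $q=1$. Let $\xi_1,\xi_2,\eta$ be independent normal variables with unit variances and means $2,1,0$, and let $\xi_3=\frac12(\xi_1+\xi_2)+\eta$. For small $\varepsilon>0$, the ratio $V_N([0,\varepsilon])/N$ does not converge in probability to a constant.

*Proof.* A portfolio has return $u\xi_1+(1-u)\xi_2+x_3\eta$, where $u=x_1+x_3/2$. On $J=[0,\varepsilon]$ the true solution, with or without sign constraints, has $x_3=0$ and $u$ near $\frac12$. It travels through a small angle $\vartheta>0$.

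The calculation of (16) did not use positivity of the portfolio. So, by Proposition 3, the unconstrained problems for $\{1,2\}$ and $\{1,2,3\}$ have $(\kappa_2\vartheta+o_P(1))N$ and $(\kappa_3\vartheta+o_P(1))N$ pieces on $J$, respectively.

Let $t_j(\tau)\in[-1,1]$ be the optimal multipliers of the residuals in the two–asset problem, and let $\bar t(\tau)$ be their mean. Put
$$Z_N(\tau)=N^{-1/2}\sum_j\big(t_j(\tau)-\bar t(\tau)-\tau\big)\eta^j.$$
In the coordinates $(u,x_3)$, the vector $(0,N^{-1/2}Z_N(\tau))$ is a subgradient of the three–asset objective at the two–asset solution. For large $N$ the constraints $x_1,x_2\ge0$ are inactive. There are two cases of interest.

- If $Z_N>0$ on $J$, then $\varphi_N$ equals the two–asset value on $J$.
- If $Z_N<0$ on $J$, then no point with $x_3<0$ is optimal. So $\varphi_N$ equals the unconstrained three–asset value on $J$.

Condition on the observations of $\xi_1$ and $\xi_2$. Then $Z_N(0)$ is centred normal, with variance tending to 1. The two–asset problem is one–dimensional, so the $t_j$ change one at a time, each monotonically and on a single interval. The number that change on $J$ is $(\vartheta/\pi+o_P(1))N$. Doob's inequality bounds the conditional expectation of $\sup_J|Z_N(\tau)-Z_N(0)|^2$ by $L(\vartheta+\varepsilon^2)+o_P(1)$.

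For small $\varepsilon$, each of the two cases therefore has probability at least $1/3$ for large $N$. Since $\kappa_2\ne\kappa_3$, the assertion follows. □

## 5 Conclusion

Under A.1–A.4, the number of extreme efficient points of the empirical mean–absolute deviation problem obeys a law of large numbers. The normalization is $N^q$ for $q+1$ criteria, also in the admitted cases of infinite variance. For two criteria and elliptical returns, even the constant does not depend on the tails.

The number of assets is fixed throughout, and we have not estimated the speed of convergence. For independent Pareto components with some index in $(1,2]$, our result covers only ranges of regular weights.
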